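# The Worst-Case Length of Linear Index Codes With Coded Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** In index coding with coded side information, a sender serves $m$ users, each of whom stores some linear combinations of the data and requests one more. Byrne and Calderini used random codes to bound the optimal length of a linear index code in terms of the field size $q$ and the dimensions of the side information. We determine the best possible bound in these parameters, for every finite field and every list of dimensions. We also construct a code that meets this bound in deterministic polynomial time. In particular, if each user lacks at most $k$ of the dimensions held by the sender, then $k+\ell$ transmissions suffice whenever $m<k+q+q^2+\dots+q^{\ell+1}$. This threshold is sharp when the sender holds more than $k+\ell$ dimensions. It follows that a digraph of order $n$ and minimum out-degree $\Delta$ has min-rank at most $n-\Delta$ over every finite field with more than $\Delta$ elements. For Hamming errors, we show that the worst-case linear length equals the length of a shortest classical linear code of an explicit dimension. For rank-metric errors, in the model of Byrne and Calderini, we characterize the encoding matrices that work for every admissible message space, and we show that no analogue of the $\kappa$-bound holds.

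## I. Introduction

Index coding, which goes back to Birk and Kol [1], asks how few broadcasts are needed to serve users who already hold part of the data. When packets are stored uncoded, the shortest scalar linear code has length equal to the min-rank of the side-information graph [2], a parameter that is NP-hard to compute [3]. Shum, Dai and Sung [4], [5] allowed stored and requested packets to be linear combinations of the data. This is the problem of *index coding with coded side information* (ICCSI). Its optimal linear length is again a min-rank $\kappa$ [6], [7].

Since $\kappa$ is hard to find, one looks for guarantees that depend only on how much each user knows. Suppose that no user lacks more than $k$ dimensions. For uncoded side information, a maximum distance separable (MDS) code gives length $k$ if the field is about as large as the number of packets [1], [8], [9]. For coded side information, Byrne and Calderini obtained length $k$ when $q$ exceeds the number of distinct side-information spaces [7, Corollary III.13]. Their general result [7, Theorem III.18] is a union bound over the users, and applies to any field and any list of dimensions. They later extended the linear programming bounds of index coding to this setting [10]. If users want all of the data, length $k$ is attainable for $q\ge m$, as in multicast network coding [11], [12].

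Error correction for index codes was introduced by Dau, Skachek and Chee [13]. They placed the optimal length between the lengths of two classical codes, by what are called the $\alpha$-bound and the $\kappa$-bound. In [7] both bounds were extended to coded side information for the Hamming metric. The rank-metric version of the $\kappa$-bound was left open there.

### A. Our Contribution

Let the sender hold a space of dimension $d_S$, of which the $i$th user lacks $k_i$ dimensions. Our main result, Theorem III.2, states that the largest min-rank of an instance with these parameters is exactly $\min\{d_S,\rho\}$. Here $\rho$ is the largest $r$ for which there are disjoint sets of users $B_1,\dots,B_r$ with
$$\sum_{i\in B_j}q^{k_i}\ge q^j\qquad (j=1,\dots,r).$$
This replaces the sufficient condition of [7, Theorem III.18] by one that is necessary and sufficient for every instance with the given parameters to have a code of a given length. A code of length at most $\min\{d_S,\rho\}$ can be found in deterministic polynomial time.

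The gain over the union bound can be arbitrarily large. If $d_S=k+1$ and all $k_i=k$, the union bound guarantees length $k$ for at most $q+1$ users, whereas the true threshold is $q+k-1$ users. For digraphs, the field size needed for length $n-\Delta$ falls from about $n$ to any prime power greater than $\Delta$.

Section IV treats errors. For the Hamming metric we determine the worst-case linear length in terms of the classical length function of linear codes. For the rank metric, with block length $t\ge 2\delta+1$, we show that correcting $\delta\geq1$ errors for all admissible message spaces is a multicast problem. We also show that the $\kappa$-bound has no analogue in the model of [7].

Our argument owes much to the theory of affine coverings. When all $k_i$ are equal, the threshold is closely tied to Jamison's theorem [14], as Remark III.9 explains. The averaging step in Proposition III.4 is adapted from the random hyperplane argument that Bishnoi, Boyadzhiyska, Das and Mészáros used for binary coverings [15, Lemma 3.2]. We add a family of cost functions that handles unequal dimensions exactly over every finite field, and we turn the averaging into a code construction. To our knowledge, the exact bound has not appeared before.

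## II. Preliminaries

We write $[n]=\{1,\dots,n\}$, denote the row space of a matrix $A$ by $\langle A\rangle$, and let $\mathbf e_j$ be the $j$th standard row vector. Numbered references to [7] follow its arXiv text.

We use the model of [7]. The data is a matrix $X\in\mathbb F_q^{n\times t}$. The sender knows $V^{(S)}X$, where $V^{(S)}\in\mathbb F_q^{d_S\times n}$ has rank $d_S$. User $i\in[m]$ knows $V^{(i)}X$, where $V^{(i)}$ has rank $d_i$, and requests $R_iX$. With $\mathcal X^{(S)}=\langle V^{(S)}\rangle$ and $\mathcal X^{(i)}=\langle V^{(i)}\rangle$, it is assumed that $R_i\in\mathcal X^{(S)}\setminus\mathcal X^{(i)}$. These data form an instance $\mathcal I$. Put
$$\mathcal W_i=\mathcal X^{(i)}\cap\mathcal X^{(S)},\qquad k_i=d_S-\dim\mathcal W_i .$$
We call $k_i$ the *deficiency* of User $i$. It satisfies $1\le k_i\le \min\{d_S,n-d_i\}$.

An index code of length $N$ is a map $E$ into $\mathbb F_q^{N\times t}$ such that each user can recover its request from $E(X)$ and its side information. The code is *linear* if $E(X)=LV^{(S)}X$ for some $L\in\mathbb F_q^{N\times d_S}$. We then say that $L$ represents the code, and write $\mathcal L=\langle LV^{(S)}\rangle$.

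By [7, Lemma III.5], $L$ represents an index code if and only if $R_i\in\mathcal L+\mathcal X^{(i)}$ for all $i$. Since $R_i$ and $\mathcal L$ lie in $\mathcal X^{(S)}$, this is equivalent to
$$R_i\in\mathcal L+\mathcal W_i\quad\text{for all } i\in[m].\tag{1}$$
The min-rank $\kappa(\mathcal I)$ is the least dimension of a subspace $\mathcal L$ of $\mathcal X^{(S)}$ satisfying (1) [7, Lemma III.9]. It does not depend on $t$.

Two data matrices $X,X'$ are *confusable* at User $i$ if $V^{(i)}X=V^{(i)}X'$ and $R_iX\neq R_iX'$. For column vectors, define
$$\mathcal Z^{(i)}=\{z\in\mathbb F_q^{n}: V^{(i)}z=0,\ R_iz\ne0\}.$$
Let $\alpha(\mathcal I)$ be the largest dimension of a subspace $U$ whose non-zero vectors all lie in $\bigcup_i\mathcal Z^{(i)}$. For $t=1$, any two distinct vectors of $U$ are confusable at some user, so every index code is injective on $U$. Hence every code for $t=1$, linear or not, has length at least $\alpha(\mathcal I)$. In particular $\alpha(\mathcal I)\le\kappa(\mathcal I)$.

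## III. The Largest Min-Rank for Given Dimensions

**Definition III.1.** For a list $\mathbf k=(k_1,\dots,k_m)$ of positive integers, $\rho_q(\mathbf k)$ is the largest $r$ for which there exist pairwise disjoint sets $B_1,\dots,B_r\subset[m]$ with $\sum_{i\in B_j}q^{k_i}\ge q^j$ for each $j\in[r]$.

Clearly $1\le\rho_q(\mathbf k)\le m$.

**Theorem III.2.** *Let $q$ be a prime power, let $d_S\ge1$ and $\mathbf k\in[d_S]^m$, and put $r^*=\min\{d_S,\rho_q(\mathbf k)\}$.*

1. *Every instance $\mathcal I$ over $\mathbb F_q$ with sender dimension $d_S$ and deficiencies $\mathbf k$ satisfies $\kappa(\mathcal I)\le r^*$. A linear code of length at most $r^*$ can be found deterministically in time polynomial in $m$, $n$ and $\log q$.*
2. *For every $n\ge d_S$ and $t\geq 1$, some instance with these parameters satisfies $\alpha(\mathcal I)=\kappa(\mathcal I)=r^*$. If $t=1$, it has no code of length less than $r^*$, linear or not.*

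We first give two other descriptions of $\rho_q(\mathbf k)$. One leads to the code and the other to the extremal instance.

### A. Cost Functions and Affine Partitions

A *cost function* is a map $\omega$ on the positive integers with
$$\omega(1)=1,\qquad \omega(j+1)\in\{\omega(j),\,q\,\omega(j)\}\quad\text{for all } j\ge1.$$
Note that $\omega(j)$ divides $\omega(h)$ whenever $j\le h$.

For $j\in[r]$, let
$$P_j=\{z\in\mathbb F_q^r: z_j=1,\ z_h=0\text{ for all }h>j\}.$$
This is an affine subspace of dimension $j-1$. Every non-zero vector of $\mathbb F_q^r$ is a scalar multiple of a vector in some $P_j$.

**Lemma III.3.** *For $r\ge1$ the following are equivalent.*

*(i) $\rho_q(\mathbf k)\ge r$.*

*(ii) $\sum_{i=1}^m\omega(k_i)\ge\sum_{j=1}^r\omega(j)$ for every cost function $\omega$.*

*(iii) There are a set $J\subset[m]$ and affine subspaces $F_i$, $i\in J$, which partition $P_1\cup\dots\cup P_r$, such that each $F_i$ lies in one $P_j$ and has dimension at most $k_i-1$.*

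*In time polynomial in $m$, $r$, $\max_i k_i$ and $\log q$, one can decide whether these hold and, if they fail, find a cost function violating (ii).*

*Proof.* Assume (i), and take $B_1,\dots,B_r$ as in Definition III.1. If $k_i\ge j$ for some $i\in B_j$, then $\omega(k_i)\ge\omega(j)$. Otherwise $\omega(k_i)\ge q^{k_i-j}\omega(j)$ for every $i\in B_j$. In both cases $\sum_{i\in B_j}\omega(k_i)\ge\omega(j)$. Summing over $j$ gives (ii).

Assume (iii), and put $B_j=\{i\in J:F_i\subset P_j\}$. Counting points gives $\sum_{i\in B_j}q^{k_i-1}\ge q^{j-1}$, which is (i).

It remains to derive (iii) from (ii). Let $K=\max\{r,k_1,\dots,k_m\}$, and let $a_j$ be the number of users with $k_i=j$. Let $b_j=1$ for $j\le r$ and $b_j=0$ otherwise. We keep a list of affine subspaces, called pieces, and a list of users. Both are initially empty. For $j=K,K-1,\dots,1$, Stage $j$ consists of three steps.

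1. Split each piece left from the previous stage into $q$ parallel pieces of dimension $j-1$.
2. Add $P_j$ to the pieces if $j\le r$, and add the users with $k_i=j$ to the users.
3. Pair pieces with users, removing each pair, until one list is empty.

At Stage $j$ all pieces have dimension $j-1$ and all listed users have $k_i\ge j$. So a piece $F_i$ paired with User $i$ has dimension at most $k_i-1$.

Let $D_j$ be the number of pieces minus the number of users remaining after Stage $j$, with $D_{K+1}=0$. One of the lists is empty after each stage, so
$$D_j=b_j-a_j+c_jD_{j+1},\qquad c_j=\begin{cases}q&\text{if }D_{j+1}>0,\\ 1&\text{otherwise.}\end{cases}\tag{2}$$
Put $c_j=1$ for $j>K$, and let $\omega(j)=c_1\cdots c_{j-1}$. This is a cost function, and expanding (2) gives
$$D_1=\sum_{j=1}^K\omega(j)(b_j-a_j)=\sum_{j=1}^r\omega(j)-\sum_{i=1}^m\omega(k_i).$$
If (ii) holds then $D_1\le0$. No piece remains in that case, and the paired pieces give (iii). If $D_1>0$, then $\omega$ violates (ii).

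The algorithm only evaluates (2), whose terms have $O(K\log q+\log m)$ bits. ∎

### B. Construction of the Code

We choose the transmissions one at a time. Each choice lowers the total cost of the users who cannot yet decode.

**Proposition III.4.** *Let $\mathcal I$ be an instance, $N\ge0$ an integer and $\omega$ a cost function such that*
$$\sum_{i=1}^m\omega(k_i)<\sum_{j=1}^{N+1}\omega(j).\tag{3}$$
*Then $\kappa(\mathcal I)\le N$. Given $\omega$, a linear code of length at most $N$ can be found deterministically in time polynomial in $m$, $n$ and $\log q$.*

*Proof.* Let $\mathcal L$ be a subspace of $\mathcal X^{(S)}$. Call User $i$ *active* for $\mathcal L$ if $R_i\notin\mathcal L+\mathcal W_i$. Define
$$h_i(\mathcal L)=\dim\mathcal L+d_S-\dim(\mathcal L+\mathcal W_i),\qquad \Phi(\mathcal L)=\sum_{i\text{ active}}\omega(h_i(\mathcal L)).$$
We have $\Phi(\{0\})=\sum_i\omega(k_i)$, and $\Phi(\mathcal L)=0$ exactly when (1) holds. For an active user, $\mathcal L+\mathcal W_i$ is a proper subspace of $\mathcal X^{(S)}$, so $h_i(\mathcal L)\ge\dim\mathcal L+1$. Therefore
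$$\omega(\dim\mathcal L+1)\ \text{ divides }\ \Phi(\mathcal L).\tag{4}$$

Suppose that $\dim\mathcal L=j$ and $\Phi(\mathcal L)>0$. For each active user write
$$h_i=h_i(\mathcal L),\qquad A_i=\mathcal L+\mathcal W_i,\qquad A_i^+=A_i+\langle R_i\rangle,$$
so that $|A_i^+|=q|A_i|$. Replace $\mathcal L$ by $\mathcal L+\langle v\rangle$, where $v\in\mathcal X^{(S)}\setminus\mathcal L$. Inactive users stay inactive. For an active user there are three cases.

- If $v\in A_i\setminus\mathcal L$, then $A_i$ is unchanged. The user stays active and $h_i$ increases by one.
- If $v\in A_i^+\setminus A_i$, then $A_i+\langle v\rangle=A_i^+$ contains $R_i$. The user becomes inactive.
- If $v\notin A_i^+$, then $R_i\notin A_i+\langle v\rangle$, so the user stays active. The dimensions of $\mathcal L$ and $A_i$ both increase by one, so $h_i$ is unchanged.

Thus the function $g(v)=\Phi(\mathcal L+\langle v\rangle)-\Phi(\mathcal L)$, which vanishes on $\mathcal L$, is given on $\mathcal X^{(S)}$ by
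$$g=\sum_{i\text{ active}}\Big[\big(\omega(h_i+1)-\omega(h_i)\big)\,\mathbf 1_{A_i\setminus\mathcal L}-\omega(h_i)\,\mathbf 1_{A_i^+\setminus A_i}\Big].\tag{5}$$
Since $\omega(h_i+1)-\omega(h_i)\le(q-1)\omega(h_i)$, we obtain
$$\sum_{v\in\mathcal X^{(S)}}g(v)\le\sum_{i\text{ active}}(q-1)\,\omega(h_i)\Big[\big(|A_i|-|\mathcal L|\big)-|A_i|\Big]=-(q-1)\,|\mathcal L|\,\Phi(\mathcal L)<0.\tag{6}$$
So $g(v)<0$ for some $v$, and necessarily $v\notin\mathcal L$. By (4), both $\Phi(\mathcal L)$ and $\Phi(\mathcal L+\langle v\rangle)$ are multiples of $\omega(j+1)$. Hence
$$\Phi(\mathcal L+\langle v\rangle)\le\Phi(\mathcal L)-\omega(j+1).$$

Start from $\{0\}$ and repeat this step while some user is active. Suppose that a user were still active for the space $\mathcal L_N$ reached after $N$ steps. Then (4) and (3) would give
$$\omega(N+1)\le\Phi(\mathcal L_N)\le\sum_{i=1}^m\omega(k_i)-\sum_{j=1}^N\omega(j)<\omega(N+1),$$
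a contradiction. So (1) holds after at most $N$ steps.

To find $v$ efficiently, we use the method of conditional expectations [16]. Identify $\mathcal X^{(S)}$ with $\mathbb F_q^{d_S}$. By (5), $g$ is an integer combination of the indicator functions of at most $2m+1$ subspaces. Its sum over any affine subspace can therefore be computed by Gaussian elimination. Fix the coordinates of $v$ in turn, keeping the sum of $g$ over the remaining choices negative. By (6), this is always possible, and it ends at a vector with $g(v)<0$.

It is not necessary to try all $q$ values of a coordinate. Let $F$ be the current affine space of choices, and let $T$ be one of the $2m+1$ subspaces. If $T\cap F$ is non-empty, the next coordinate is either constant on it or takes all values equally often. So the new sum is the same for all values outside a computable set of size at most $2m+1$. It suffices to test these values and one other, if there is one.

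There are at most $d_S$ steps. As $h_i\le d_S$, all integers involved have $O(d_S\log q+\log m)$ bits. The running time follows. ∎

### C. Proof of the Main Theorem

*Proof of Theorem III.2.* If $r^*=d_S$, take $L$ to be the identity matrix. Otherwise apply Lemma III.3 with $r=\rho_q(\mathbf k)+1$. It yields a cost function satisfying (3) with $N=\rho_q(\mathbf k)$, and Proposition III.4 gives the code. Both $\rho_q(\mathbf k)$ and this cost function are found by evaluating (2) for $r=1,\dots,m+1$. This proves the first part.

For the second part we may assume that $n=d_S$, since larger $n$ is obtained by appending zero coordinates to every vector. Take $V^{(S)}=I$. Identify $\mathbb F_q^{r^*}$ with the space $U$ of column vectors supported on the first $r^*$ coordinates. Choose $J$ and the $F_i$ as in Lemma III.3(iii) with $r=r^*$.

Let $i\in J$, with $F_i\subset P_j$. The linear span of $F_i$ has dimension at most $k_i$, so it lies in a subspace $Y_i$ of $\mathbb F_q^n$ of dimension exactly $k_i$. Let $\mathcal X^{(i)}$ be the space of row vectors annihilating $Y_i$, and let $R_i=\mathbf e_j$. Every $z\in F_i$ satisfies $V^{(i)}z=0$ and $R_iz=1$. Hence $R_i\notin\mathcal X^{(i)}$, User $i$ has deficiency $k_i$, and $F_i\subset\mathcal Z^{(i)}$. To each user outside $J$, give any side-information space of codimension $k_i$ and any request outside that space.

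The sets $\mathcal Z^{(i)}$ are closed under multiplication by non-zero scalars, and together they contain $P_1\cup\dots\cup P_{r^*}$. So they cover $U\setminus\{0\}$, and
$$r^*\le\alpha(\mathcal I)\le\kappa(\mathcal I)\le r^*.$$
The statement about non-linear codes follows from the property of $\alpha(\mathcal I)$ noted in Section II. ∎

**Example III.5.** Let $q=2$, $d_S\ge9$ and $\mathbf k=(1,2,2,2,3,3,3,9)$. Grouping the deficiencies as
$$(1),\quad(2),\quad(2,2),\quad(3,3),\quad(3,9)$$
shows that $\rho_2(\mathbf k)\ge5$. For $r=6$, recursion (2) produces $\omega=(1,2,4,8,16,16,16,\dots)$. The users then have total cost $35$, while $\omega(1)+\dots+\omega(6)=47$. So five transmissions always suffice, and some instance needs five.

### D. Explicit Bounds

**Corollary III.6.** *Let $\mathcal I$ have $m$ users, each of deficiency at most $k$, and let $\ell\ge0$. Then $\kappa(\mathcal I)\le k+\ell$ whenever*
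$$m<k+q+q^2+\dots+q^{\ell+1}.\tag{7}$$
*If $d_S>k+\ell$ and (7) fails, some instance with $m$ users of deficiency $k$ has min-rank greater than $k+\ell$. Moreover, for $m\ge k$,*
$$\kappa(\mathcal I)\le k-1+\big\lfloor\log_q\big((q-1)(m-k)+q\big)\big\rfloor.\tag{8}$$

*Proof.* For $\omega(j)=q^{\max\{0,\,j-k\}}$ and $N=k+\ell$, condition (3) is exactly (7). If (7) fails and all $k_i=k$, we can choose disjoint sets $B_j$ of size $\omega(j)$ for $j\le k+\ell+1$. Then $\rho_q(\mathbf k)>k+\ell$, and Theorem III.2 applies. Finally, (7) is equivalent to $(q-1)(m-k)+q<q^{\ell+2}$, and the least such $\ell$ gives (8). ∎

Table I compares (7) with the values recorded in [7, Tables II and III]. No entry in the rows for Corollary III.6 can be increased.

| Length | Bound | $k=1$ | $k=2$ | $k=4$ | $k=6$ | $k=8$ |
|---|---|---|---|---|---|---|
| $k$ | [7, Theorem III.18] | 4 | 4 | 4 | 4 | 4 |
| $k$ | Corollary III.6 | 4 | 5 | 7 | 9 | 11 |
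| $k+1$ | [7, Theorem III.18] | 16 | 16 | 16 | 16 | 21 |
| $k+1$ | Corollary III.6 | 20 | 21 | 23 | 25 | 27 |

*Table I. The largest number of users of deficiency $k$ for which a code is guaranteed, with $q=4$ and $d_S=10$.*

**Corollary III.7.** *Let $G$ be a digraph of order $n$, without loops or repeated arcs, with minimum out-degree $\Delta$. For every prime power $q$,*
$$\operatorname{minrk}_q(G)\le n-\Delta-1+\big\lfloor\log_q\big((q-1)\Delta+q\big)\big\rfloor.$$
*In particular, $\operatorname{minrk}_q(G)\le n-\Delta$ whenever $q>\Delta$.*

*Proof.* In the instance defined by $G$, User $i$ requests $X_i$ and knows the packets of its out-neighbours. Apply (8) with $m=n$ and $k=n-\Delta$. If $\Delta\le q-1$, then $(q-1)\Delta+q<q^2$. ∎

The bound $n-\Delta$ was known from MDS codes for $q\ge n-1$; see [9, Proposition 5] and [10, Proposition III.7]. For small alphabets, Gadouleau and Riis showed that the guessing number is at least $\Delta-\log_q n$ [9, Proposition 3]. The linear guessing number equals $n-\operatorname{minrk}_q(G)$, up to the convention on the direction of arcs. So Corollary III.7 replaces the loss $\log_q n$ by at most $\log_q(\Delta+1)$, and does so with linear codes. We do not claim that it is sharp, since our extremal instances may use coded side information.

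**Remark III.8.** Random codes perform poorly at the threshold. Let $n=d_S=k+1$ and $k_i=k$. A hyperplane $\mathcal L$ fails User $i$ exactly when its null space is spanned by a vector of $\mathcal Z^{(i)}$, which happens for $q^{k-1}$ hyperplanes. The union bound therefore gives length $k$ only if
$$mq^{k-1}<\frac{q^{k+1}-1}{q-1},$$
and this forces $m\le q+1$. By (7), length $k$ is in fact always possible for $m\le q+k-1$.

Now take the extremal instance that uses the pieces $P_1,\dots,P_k$ and $q$ parallel pieces of $P_{k+1}$, and delete the user paired with $P_1$. The sets $\mathcal Z^{(i)}$ of the remaining $q+k-1$ users cover exactly the vectors outside the span of $\mathbf e_1^T$. So just one of the $(q^{k+1}-1)/(q-1)$ hyperplanes gives a code.

**Remark III.9.** Jamison [14] proved that covering $\mathbb F_q^r\setminus\{0\}$ by affine subspaces of codimension $c$ that avoid $0$ requires $q^c-1+(r-c)(q-1)$ of them. Suppose that $n=d_S=k+\ell+1$ and all $k_i=k$. If no linear code of length $k+\ell$ exists, then the $\mathcal Z^{(i)}$ cover all non-zero vectors. Each $\mathcal Z^{(i)}$ consists of $q-1$ affine subspaces of codimension $\ell+2$. Jamison's bound then gives $m\ge k+q+\dots+q^{\ell+1}$. This is another proof of the existence statement in Corollary III.6 for this case. For $k=1$, the threshold in (7) is the Bose–Burton bound on point sets that meet all subspaces of a given dimension [17].

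The cost function $\omega(j)=q^{j-1}$ also recovers the familiar counting bound for multicast, which we need in Section IV. Its sharpness rests on a result of Beutelspacher [18] (see also [19, Corollary 4]): for $1\le k\le r$, the space $\mathbb F_q^r$ is a union of $\lceil(q^r-1)/(q^k-1)\rceil$ subspaces of dimension $k$.

**Lemma III.10.** *Let $\mathcal W_1,\dots,\mathcal W_{m'}$ be subspaces of $\mathcal X^{(S)}$ of positive codimensions $k_1,\dots,k_{m'}$. If*
$$\sum_{i=1}^{m'}(q^{k_i}-1)<q^{N+1}-1,\tag{9}$$
*then one can find, in deterministic polynomial time, a subspace $\mathcal L$ of dimension at most $N$ with $\mathcal L+\mathcal W_i=\mathcal X^{(S)}$ for all $i$. If all $k_i=k\le N<d_S$ and (9) fails, there are subspaces $\mathcal W_i$ for which no such $\mathcal L$ exists.*

*Proof.* For each $i$, choose a basis $v_1,\dots,v_{k_i}$ of a complement of $\mathcal W_i$. Form $k_i$ users, of whom the $a$th knows $\mathcal W_i+\langle v_1,\dots,v_{a-1}\rangle$ and requests $v_a$. Their deficiencies are $k_i,k_i-1,\dots,1$. If they all satisfy (1), then $\mathcal L+\mathcal W_i=\mathcal X^{(S)}$ by induction on $a$. For $\omega(j)=q^{j-1}$, condition (3) for the resulting instance is (9), so Proposition III.4 applies.

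For the converse, identify $\mathcal X^{(S)}$ with $\mathbb F_q^{d_S}$. Cover an $(N+1)$-dimensional space $U$ of column vectors by $k$-dimensional subspaces $Y_1,\dots,Y_{m'}$, and let $\mathcal W_i$ be the annihilator of $Y_i$. Any $\mathcal L$ of dimension at most $N$ annihilates a non-zero $z\in U$. If $z\in Y_i$, then $\mathcal L+\mathcal W_i$ annihilates $z$ too, and so is a proper subspace. ∎

Taking the distinct spaces $\mathcal W_i$ of an instance, with $N=\max_i k_i$ and $m'\le q$, recovers [7, Corollary III.13].

## IV. Error Correction

Suppose now that the data lies in a message space $\mathcal M\subset\mathbb F_q^{n\times t}$, and that each user receives the broadcast plus an error matrix of weight at most $\delta$. The weight $w$ is either the number of non-zero rows (Hamming metric) or the rank (rank metric). A code that lets all users decode is called an $(\mathcal I,\delta)$-ECIC.

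By [7, Theorem IV.2], a matrix $L$ represents an $(\mathcal I,\delta)$-ECIC if and only if
$$w\big(LV^{(S)}(X-X')\big)\ge2\delta+1\tag{10}$$
for all $X,X'\in\mathcal M$ that are confusable at some user. We write $\mathcal N(\mathcal I,\delta)$ for the least number of rows of such a matrix.

### A. Hamming Metric Errors

Here $\mathcal M=\mathbb F_q^{n\times t}$. Let $N_q(r,d)$ be the least length of an $r$-dimensional linear code over $\mathbb F_q$ with minimum Hamming distance at least $d$. The $\alpha$- and $\kappa$-bounds of [13], [7] coincide on our extremal instances, and this settles the worst case.

**Theorem IV.1.** *Let $\delta\ge0$, and let $r^*$ be as in Theorem III.2. The maximum of $\mathcal N(\mathcal I,\delta)$ over all instances over $\mathbb F_q$ with sender dimension $d_S$ and deficiencies $\mathbf k$ is $N_q(r^*,2\delta+1)$.*

*Proof.* By Theorem III.2, any such instance has an index code represented by a matrix $L_1$ with $r^*$ rows, after adding zero rows if necessary. Let the $r^*$ columns of $G$ be a basis of a code of length $N_q(r^*,2\delta+1)$ and minimum distance at least $2\delta+1$. If $X,X'$ are confusable, then $L_1V^{(S)}(X-X')\neq0$. So some column of $GL_1V^{(S)}(X-X')$ is a non-zero codeword, and $GL_1$ satisfies (10).

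Conversely, take the extremal instance of Theorem III.2 and its subspace $U$. For each non-zero $z\in U$, the matrices $[\,z\mid 0\,]$ and $0$ are confusable at some user. If $L$ satisfies (10), then $LV^{(S)}z$ has at least $2\delta+1$ non-zero entries. Hence $LV^{(S)}U$ is a linear code of dimension $r^*$ and minimum distance at least $2\delta+1$. ∎

**Remark IV.2.** Let $V_q(N,s)$ be the size of a Hamming ball of radius $s$ in $\mathbb F_q^N$. For $\delta\ge1$, Varshamov's bound [20] gives $N_q(r,2\delta+1)\le N$ if $V_q(N-1,2\delta-1)<q^{N-r}$. Combining this with (8), an instance with $m\ge k$ users of deficiency at most $k$ has a linear $(\mathcal I,\delta)$-ECIC of length $N$ whenever
$$q^N>q^{k-1}\big((q-1)(m-k)+q\big)\,V_q(N-1,2\delta-1).$$
The condition in [7, Theorem IV.12], with $k=\max_i(n-d_i)$, is $q^N>q^{k-1}(q-1)\,m\,V_q(N,2\delta)$.

### B. Rank-Metric Errors

Throughout this subsection $\delta\ge1$ and $t\ge2\delta+1$. As in [7], encoders have the form $X\mapsto LV^{(S)}X$, and the message space is restricted. We call $\mathcal M$ *admissible* if
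$$\operatorname{rk}V^{(S)}(X-X')\ge2\delta+1\quad\text{for all distinct }X,X'\in\mathcal M.$$
We call $L$ *universal* if it represents an $(\mathcal I,\delta)$-ECIC for every admissible $\mathcal M$. When $d_S=n$, this is the property sought in the random coding argument of [7, Theorem IV.19].

**Theorem IV.3.** *The matrix $L$ is universal if and only if $\mathcal L+\mathcal W_i=\mathcal X^{(S)}$ for every user with $k_i\ge2\delta+1$.*

*Proof.* Write $V=V^{(S)}$ and $R_i=u_iV$, and put
$$Y_i=\{Vz: z\in\mathbb F_q^n,\ V^{(i)}z=0\}\subset\mathbb F_q^{d_S}.$$
A row vector $a$ annihilates $Y_i$ exactly when $aV\in\mathcal W_i$. It follows that $\dim Y_i=k_i$ and that $u_i$ does not annihilate $Y_i$. It also follows that $L$ is injective on $Y_i$ if and only if $\mathcal L+\mathcal W_i=\mathcal X^{(S)}$.

Suppose that the stated condition holds. Let $\mathcal M$ be admissible, and let $X,X'\in\mathcal M$ be confusable at User $i$. The columns of $T=V(X-X')$ lie in $Y_i$, and $\operatorname{rk}T\ge2\delta+1$. Thus $k_i\ge2\delta+1$, so $L$ is injective on $Y_i$. Hence $\operatorname{rk}LT=\operatorname{rk}T$, and (10) holds.

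Conversely, suppose that $k_i\ge2\delta+1$ and that $Ly=0$ for some non-zero $y\in Y_i$. Choose $y'\in Y_i$ with $u_iy'\ne0$. Since $2\delta+1\ge2$, some subspace of $Y_i$ of dimension $2\delta+1$ contains both $y$ and $y'$. Since $t\ge2\delta+1$, this subspace is the column space of a matrix $T\in\mathbb F_q^{d_S\times t}$. Write $T=VZ$ with $V^{(i)}Z=0$. Then $R_iZ=u_iT\neq0$, so $\{0,Z\}$ is an admissible message space consisting of a confusable pair. But $\operatorname{rk}LT\le2\delta$, so $L$ is not universal. ∎

Theorem IV.3 and Lemma III.10 immediately give the following.

**Corollary IV.4.** *A universal matrix with $N$ rows exists, and can be found in deterministic polynomial time, if (9) holds for the distinct spaces $\mathcal W_i$ with $k_i\ge2\delta+1$. If $2\delta+1\le k\le N<d_S$, then every instance with sender dimension $d_S$ and $m$ users of deficiency $k$ has a universal matrix with $N$ rows if and only if*
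$$m<\frac{q^{N+1}-1}{q^k-1}.$$

This threshold involves neither $\delta$ nor $t$, because an admissible message space already supplies the redundancy.

The criterion in Theorem IV.3 does not involve the requests, so the min-rank cannot control the length of a universal matrix. The same is true for a single fixed message space, which answers the question in [7] about a rank-metric $\kappa$-bound.

**Proposition IV.5.** *For every $s\ge1$ there are an instance $\mathcal I$ and an admissible message space with $\kappa(\mathcal I)=1$ and $\mathcal N(\mathcal I,\delta)\ge s$. Hence, in this model, no function of $q$, $t$, $\delta$ and $\kappa(\mathcal I)$ bounds $\mathcal N(\mathcal I,\delta)$ from above.*

*Proof.* Let $n=1+(2\delta+1)s$ and $V^{(S)}=I$. Take one user, who has no side information and requests the first row of $X$. Then $\kappa(\mathcal I)=1$.

For a column vector $y\in\mathbb F_q^s$, define $X(y)\in\mathbb F_q^{n\times t}$ as follows. Its first row is $\mathbf e_2$ if $y\ne0$, and is zero otherwise. Its other rows form the matrix $[\,\operatorname{diag}(y,\dots,y)\mid0\,]$, with $2\delta+1$ diagonal blocks. For $y\ne y'$, these lower rows of $X(y)-X(y')$ have rank $2\delta+1$. So $\mathcal M=\{X(y):y\in\mathbb F_q^s\}$ is admissible.

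Suppose that $L$ has fewer than $s$ rows. The first column of $X(y)$ depends linearly on $y$, so $L$ annihilates it for some $y\neq0$. As $X(y)$ has only $2\delta+1$ non-zero columns, $\operatorname{rk}LX(y)\le2\delta$. Since $X(y)$ and $X(0)=0$ are confusable, (10) fails. ∎

**Remark IV.6.** One statement in [7] would, as written, go below the bound of Theorem III.2. For $t>1$, [7, Corollary IV.20] implies that $\kappa(\mathcal I)\le k+\ell-1$ whenever $m\le q^{\ell t}/(q^t-1)$, where $k=\max_i(n-d_i)$. This cannot hold in general, since $\kappa(\mathcal I)$ does not depend on $t$. For $q=2$ and $n=d_S=3$, Theorem III.2 gives an instance with seven users of deficiency $1$ and min-rank $3$. Taking $t=3$ and $\ell=2$ in that corollary would give min-rank at most $2$. The estimate behind it treats $LV^{(S)}Z$ as uniformly distributed in $\mathbb F_q^{N\times t}$, which is valid only when $V^{(S)}Z$ has rank $t$. None of our results uses that estimate.

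## V. Conclusions

The field size, the sender's dimension and the users' deficiencies determine the worst-case length of a linear index code with coded side information through the single quantity $\min\{d_S,\rho_q(\mathbf k)\}$. This length can be reached efficiently, although the resulting code need not be optimal for an individual instance. With Hamming errors, the worst case is exactly the classical problem of protecting that many symbols by a linear code.

Two questions remain. For $t>1$ our lower bounds apply to encoders of the form $X\mapsto LV^{(S)}X$, and we have not determined the worst case for encoders that also mix the columns of $X$. Nor have we determined the worst case for uncoded side information. In particular, we do not know whether $\operatorname{minrk}_q(G)\le n-\Delta$ holds for every digraph over every finite field.
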